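\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\tmet{\tau_{\mathrm{met}}}
\def\htau{\widehat{\tau}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Dimension-Free Bounds on Lifting]{Dimension-Free Bounds on Lifting Reversible Markov Chains from a Typical Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known bounds on how much lifting can reduce a mixing time lose a factor $\log(1/\pi_*)$, which depends on the stationary measure and usually grows linearly with the dimension. We prove a bound in which the stationary measure does not appear. If a reversible chain on a standard Borel space has a lift with mixing time $\htau$, then the mutual information $I(X_0;X_t)$ of the stationary chain decays exponentially from its value at $t=1$, at a rate that depends on $\htau$ alone. For the mixing time averaged over the starting point, this replaces $\log(1/\pi_*)$ by $\log\log(1/\pi_*)$, at the price of replacing $\htau^2$ by $(2\htau)^{O(\htau^2)}$. The double logarithm is optimal, and the bound is false for the worst starting point. Applied to powers of a kernel, the method gives a geometric description of mixing. For a lazy, irreducible, reversible, transitive chain on $n$ states, the mixing time is within an optimal factor $O(\log\log n)$ of the first time at which the chain has moved a fixed fraction of the average distance in every metric. In particular, lazy random walk on a vertex- and edge-transitive graph of bounded diameter mixes in $O(\log\log n)$ steps, whatever the degree.
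\end{abstract}

\maketitle

\section{Introduction}

A reversible Markov chain used for sampling often wastes time by retracing its steps. One remedy is to \emph{lift} it: the state is enlarged by a velocity or some other memory, so that successive moves become correlated while each single move keeps its stationary law. On the cycle $\mathbb{Z}_n$ this lowers the mixing time from order $n^2$ to order $n$ \cite{DHN}. If some lift of a chain mixes quickly, how slowly can the chain itself mix?

The basic answer is due to Chen, Lov\'asz and Pak \cite{CLP}. For a lazy reversible chain on a finite space, with mixing time $\tau$ and smallest stationary probability $\pi_*$, the mixing time $\htau$ of any lift satisfies
\begin{equation}\label{eq:clp}
\tau\le C\,\htau^{\,2}\log(2/\pi_*).
\end{equation}
Ramanan and Smith \cite{RS} obtained a bound of this type on continuous spaces. They treat kernels which either hold or resample from the stationary measure restricted to a set of measure at least $\pi_*$, under minorization and regularity conditions. Later work has clarified which constraints on a lift matter \cite{AST}, and has proved square-root barriers for $L^2$ relaxation \cite{EL} and limitations for subgeometric diffusions \cite{GRW}.

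In dimension $d$, the factor $\log(1/\pi_*)$ is typically of order at least $d$. Thus \eqref{eq:clp} allows a chain that needs $d$ steps to have a lift that needs a bounded number. The proofs in \cite{CLP,RS} cannot do better, since they use the lift only to bound the conductance. An expander has conductance of order one, and still needs order $\log(1/\pi_*)$ steps from every starting point.

Our main result, Theorem \ref{thm:info}, shows that a fast lift implies much more than large conductance. For every reversible chain, it forces the mutual information between the present state and a stationary initial state to decay exponentially, at a rate depending only on $\htau$. On an expander this information decays only linearly. For the mixing time $\overline\tau$ averaged over the starting point, we deduce in Theorem \ref{thm:lift} that
\begin{equation}\label{eq:intro}
\overline\tau\le (2\htau)^{C\htau^2}\log\log(16/\pi_*)
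\end{equation}
for all finite reversible chains and all the kernels of \cite{RS}. The dependence on $\pi_*$ is optimal, and $\overline\tau$ cannot be replaced by $\tau$. We do not obtain the quadratic dependence on $\htau$ of \eqref{eq:clp}, so \eqref{eq:intro} is the better bound only when $\htau$ is bounded or grows slowly.

The method nevertheless says something about slow chains, because it can be applied to the $t$-step kernel. Let $\tmet$ be the first time at which the stationary chain has moved, in every metric, a fixed fraction of the average distance. A chain cannot mix before this time. Theorem \ref{thm:metric} shows that for finite, lazy, irreducible, reversible, transitive chains this is nearly the only obstruction:
\[
\tmet\le\tau\le C\,\tmet\log\log(16|\Omega|).
\]
This covers every lazy, irreducible, symmetric random walk on a finite group. The upper bound is attained, and conductance gives it only with the factor $\log|\Omega|$. Without transitivity we prove it for $\overline\tau$, with the double logarithm squared.

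We outline the proof. A lift supplies a random path whose single steps have the right law and whose ends are nearly independent. We carry a noisy observation of the state along this path. At each step we replace the observation by its best compressed summary, in the sense of the information bottleneck \cite{WW,TPB}. If the chain forgets slowly, one summary is nearly optimal at both ends of a step. Near-optimality then controls its relation to \emph{every} other random variable, so the dependence between the steps does no harm. The times at which this works are found by a nested pigeonhole argument, similar to the one in \cite{Tao}. To turn the resulting estimate into a contraction, we use independent repetitions of an observation, the pinning lemma of \cite{Mon,RT}, and the copy argument behind the non-Shannon information inequalities of \cite{ZY,MMRV}.

Section \ref{sec:main} gives the definitions and results. Section \ref{sec:transport} carries an observation along a path, and Section \ref{sec:contract} proves the general contraction theorem. Section \ref{sec:derive} deduces the other results from it. Appendix \ref{app} verifies the examples.

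\section{Notation, Definitions and Main Results}\label{sec:main}

\subsection{Notation and Definitions}

All spaces are standard Borel, logarithms are natural unless marked otherwise, and $C$ denotes a universal constant. Throughout, $K$ is a kernel on $\Omega$ that is reversible with respect to a probability measure $\pi$. We write $\{X_t\}_{t\in\mathbb Z}$ for the stationary chain and $Q$ for the law of $(X_0,X_1)$. The kernel is \emph{lazy} if $K(x,\{x\})\ge\frac12$ for all $x$. The \emph{mixing time} and the \emph{average mixing time} are
\begin{align*}
\tau&=\inf\Big\{t\ge1:\ \sup_x\|K^t(x,\cdot)-\pi\|_{TV}<\tfrac14\Big\},\\
\overline\tau&=\inf\Big\{t\ge1:\ \int\|K^t(x,\cdot)-\pi\|_{TV}\,\pi(dx)<\tfrac14\Big\}.
\end{align*}
The integral is the total variation distance between the law of $(X_0,X_t)$ and $\pi\otimes\pi$. A finite irreducible chain is \emph{transitive} if the permutations of $\Omega$ that preserve $K$ act transitively. In that case $\pi$ is uniform and $\overline\tau=\tau$.

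\begin{defn}[Lifts and paths]
A kernel $\widehat K$ on $\widehat\Omega$, with stationary chain $\{\widehat X_t\}$, is a \emph{lift} of $K$ if there is a measurable $f:\widehat\Omega\to\Omega$ such that $(f(\widehat X_0),f(\widehat X_1))$ has law $Q$. We denote its worst-case mixing time by $\htau$. A \emph{$K$-path} is a random sequence $L_0,\dots,L_\ell$, not necessarily Markov, in which each pair $(L_i,L_{i+1})$ has law $Q$.
\end{defn}

This is the notion of lift used in \cite{CLP,RS}. Every lift gives a $K$-path $L_i=f(\widehat X_i)$.

We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual information. We use freely the chain rule, data processing, Pinsker's inequality, and the bound $I(X;U)\le\E\,D(\mathcal L(U|X)\|\mu)$, valid for any probability measure $\mu$ (see \cite{PW}). The chain rule gives
\begin{equation}\label{eq:tri}
I(V;U)\le I(V;Z)+I(V;U\,|\,Z).
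\end{equation}
If a kernel $P$ satisfies $\sup_{x,y}\|P(x,\cdot)-P(y,\cdot)\|_{TV}\le\eta$, then $D(\mu P\|\mu'P)\le\eta D(\mu\|\mu')$ for all $\mu,\mu'$ \cite{CIR,DLM}. Hence, if $Y'$ has conditional law $P(Y,\cdot)$ given $(V,Y)$, then
\begin{equation}\label{eq:dob}
I(V;Y')\le\eta\, I(V;Y).
\end{equation}

\begin{defn}[Observations]
For a kernel $S$ from $\Omega$ to another space, let $S[X]$ denote a sample from $S(X,\cdot)$. Each such sample is drawn with fresh randomness. We call $S$ an \emph{observation} if
\[
\cI(S):=I(X;S[X])<\infty,\qquad X\sim\pi .
\]
The observation $K^tS$ runs the chain for $t$ steps and then applies $S$. The observation $S^{\otimes m}$ draws $m$ samples of $S$ at the same point.
\end{defn}

We have $\cI(K^tS)\le\cI(S)$ and $\cI(S^{\otimes m})\le m\,\cI(S)$. By reversibility, for $X\sim\pi$,
\begin{equation}\label{eq:rev}
\big(K^aR[X],\,K^bS[X]\big)\ \text{has the law of}\ \big(R[X_0],\,S[X_{a+b}]\big).
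\end{equation}

\subsection{Statement of Main Results}

\begin{thm}[Dimension-Free Bound on Lifting]\label{thm:info}
Let $K$ be reversible and have a lift with mixing time $\htau<\infty$. There is an integer $h\le(2\htau)^{C\htau^2}$ such that
\[
I(X_0;X_{nh})\le2^{-n}\,I(X_0;X_1)\qquad\text{for all }n\ge1.
\]
\end{thm}

For a lazy chain on a continuous space $I(X_0;X_1)$ is infinite. The next theorem covers such chains as well.

\begin{assumption}\label{as:pistar}
There are $\pi_*\in(0,1]$, a measurable function $x\mapsto\alpha_x\in[0,1]$ and a kernel $J$ such that, for all $x$,
\[
K(x,\cdot)=\alpha_x\delta_x+(1-\alpha_x)J(x,\cdot),\qquad J(x,\cdot)\le\pi/\pi_* .
\]
\end{assumption}

Every finite irreducible chain satisfies this with $\pi_*=\min_x\pi(x)$. The kernels of \cite{RS} satisfy it with the constant $\pi_*$ of that paper, by the first of its five conditions.

\begin{thm}[Bound on the Average Mixing Time]\label{thm:lift}
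Let $K$ be reversible and satisfy Assumption \ref{as:pistar}. Then, for every lift of $K$,
\[
\overline\tau\le(2\htau)^{C\htau^2}\log\log(16/\pi_*).
\]
\end{thm}

The next two examples, verified in Appendix \ref{app}, show that the double logarithm and the averaging are both needed.

\begin{example}\label{ex:torus}
On the torus $\mathbb T^d$, let $K(x,\cdot)=\frac12\delta_x+\frac12\mathrm{Unif}(x+[-\frac18,\frac18]^d)$. This is the $d$-dimensional version of the example in \cite{RS}, and $\pi_*=4^{-d}$. It has a lift with $\htau\le C$ for all $d$, while $\overline\tau$ is of order $\log d$. Bounds with the factor $\log(1/\pi_*)$ give at best $O(d)$.
\end{example}

\begin{example}\label{ex:worst}
For each $n\ge10$ there is a lazy reversible chain on $n+1$ states with $\pi_*\ge\frac12n^{-n}$ and $\tau>n/4$ which has a lift with $\htau\le C$.
\end{example}

Now let $\Omega$ be finite, let $0<\kappa\le\frac14$, and let $X,X'$ be independent with law $\pi$. Define
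\[
\tmet(\kappa)=\min\big\{t\ge1:\ \E\,d(X_0,X_t)\ge\kappa\,\E\,d(X,X')\ \text{for every pseudometric $d$ on $\Omega$}\big\}.
\]
This is the first time at which $K^t$ has a nonlinear spectral gap (see \cite{MN}) with respect to all metric spaces.

\begin{thm}[Metric Description of Mixing]\label{thm:metric}
Let $K$ be lazy, irreducible and reversible on a finite space, and let $\pi_*=\min_x\pi(x)$. There is a constant $C_\kappa$, depending only on $\kappa$, such that
\[
\tmet(\kappa)\le\tau\qquad\text{and}\qquad\overline\tau\le C_\kappa\,\tmet(\kappa)\,\big(\log\log(16/\pi_*)\big)^2 .
\]
If $K$ is also transitive, then
\[
\tmet(\kappa)\le\tau\le C_\kappa\,\tmet(\kappa)\,\log\log(16|\Omega|).
\]
\end{thm}

\begin{cor}\label{cor}
For each $m\ge1$ there is a constant $C_m$ such that the following hold.
\begin{enumerate}
\item Lazy simple random walk on a vertex- and edge-transitive graph with $n\ge2$ vertices and diameter at most $m$ has $\tau\le C_m\log\log(16n)$.
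\item Let a finite group be a product $G=H_1H_2\cdots H_m$ of subgroups. The random walk with step law $\frac12\delta_e+\frac1{2m}\sum_i\mathrm{Unif}(H_i)$ has $\tau\le C_m\log\log(16|G|)$.
\end{enumerate}
\end{cor}

\begin{example}\label{ex:graph}
Join two points of $\mathbb Z_3^d$ when they differ in every coordinate. This graph is vertex- and edge-transitive, has diameter at most $2$, and has $\tau$ of order $\log d$. So part (1) of the corollary and the last inequality of Theorem \ref{thm:metric} are sharp.
\end{example}

\begin{remark}
The constants in our proofs are very large, and we have not optimized them. We do not know whether $h$ in Theorem \ref{thm:info} can be taken quadratic, or even polynomial, in $\htau$.
\end{remark}

All of these results come from one contraction theorem. Let $U_1,U_2,\dots$ be samples $S[X]$ at the same point $X\sim\pi$, and write $U_{[m]}=(U_1,\dots,U_m)$. Put $\nu=\frac1{256}$ and
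\[
\sigma_S(m)=I(U_{m+1};U_{[m]}),\qquad \cN(S)=\sup_{m\ge1}m^{-\nu}\sigma_S(m).
\]
Thus $\cN(S)$ measures the information that repetitions of $S$ have in common. The function $\sigma_S$ is nondecreasing, $\sigma_S(0)=0$, and $\sigma_S\le\cI(S)$. In particular $\sigma_S(1)\le\cN(S)\le\cI(S)$.

Let $\epsilon_0$ be the universal constant defined in \eqref{eq:consts}. Its reciprocal is an integer.

\begin{assumption}\label{as:path}
There are a $K$-path $L_0,\dots,L_\ell$ with $\ell\ge1$, an integer $j\ge0$ and a number $\beta\ge0$ such that every observation $R$ satisfies
\[
I\big(K^jR[L_0];L_\ell\big)\le\epsilon_0\,\cI(R)+\beta .
\]
\end{assumption}

A lift gives this with $j=\beta=0$. The general form is needed only for the non-transitive case of Theorem \ref{thm:metric}. Given $\ell$, we set
\begin{equation}\label{eq:k}
\theta=\frac{\epsilon_0}{2\ell},\qquad k=\theta^{-\ell(\ell+2)} .
\end{equation}

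\begin{thm}[Contraction of Shared Information]\label{thm:contract}
Let $K$ be reversible and satisfy Assumption \ref{as:path}. Then every observation $S$ satisfies
\[
\cN(K^{k+j}S)\le\tfrac12\,\cN(S)+\tfrac32\beta .
\]
\end{thm}

Iterating this and using \eqref{eq:rev} gives, for all $n\ge1$,
\begin{equation}\label{eq:iter}
I\big(S[X_0];S[X_{2n(k+j)}]\big)\le\cN\big(K^{n(k+j)}S\big)\le2^{-n}\,\cI(S)+3\beta .
\end{equation}

\section{Carrying an Observation Along a Path}\label{sec:transport}

For $\lambda>0$, define the bottleneck value of an observation $S$ by
\[
\Psi_\lambda(S)=\sup_R\big\{I(R[X];S[X])-\lambda\,\cI(R)\big\},
\]
where $X\sim\pi$ and $R$ ranges over observations. Then $0\le\Psi_\lambda(S)\le\cI(S)$, and $\Psi_\lambda(S)$ is nonincreasing in $\lambda$. Any random variable $W$ with $I(W;X)<\infty$ defines an observation through its conditional law given $X$. Therefore
\begin{equation}\label{eq:psi}
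I(W;S[X])\le\Psi_\lambda(S)+\lambda\,I(W;X).
\end{equation}
Taking $X=X_1$ and $W=R[X_0]$, for which $I(W;X_1)\le\cI(R)$, gives
\begin{equation}\label{eq:mono}
\Psi_\lambda(KS)\le\Psi_\lambda(S).
\end{equation}

The next lemma moves an observation across one step. It is essential that $V$ may depend on that step in an arbitrary way.

\begin{lemma}[One Step]\label{lem:step}
Let $S$ be an observation, let $p>\Psi_\theta(S)$, and let $N,w\ge1$ be integers. There are $n\in\{w,2w,\dots,Nw\}$ and an observation $R$ with $\cI(R)\le p/\theta$ that have the following property. For every integer $0\le i<w$ and every triple $(V,Y,Y')$ with $(Y,Y')\sim Q$ and $I(V;Y,Y')<\infty$,
\[
I\big(V;K^{n-1-i}S[Y]\big)\le I\big(V;K^iR[Y']\big)+2\theta\,I(V;Y,Y')+\frac{2p}N .
\]
\end{lemma}

\begin{proof}
Put $\psi_t=\Psi_{2\theta}(K^tS)$. By \eqref{eq:mono} this sequence is nonincreasing, and it lies in $[0,p]$. So there is $n\in\{w,2w,\dots,Nw\}$ with $\psi_{n-w}-\psi_n\le p/N$. Choose an observation $R$ with
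\begin{equation}\label{eq:opt}
I(R[X_0];S[X_n])-2\theta\,\cI(R)\ge\max\{0,\ \psi_n-p/N\}.
\end{equation}
This is possible because a constant observation gives the value $0$. By \eqref{eq:opt}, \eqref{eq:psi} and \eqref{eq:mono}, we have $2\theta\,\cI(R)\le\Psi_\theta(S)+\theta\,\cI(R)$. Hence $\cI(R)\le p/\theta$.

Let $U=K^{n-1-i}S[Y]$ and $Z=K^iR[Y']$. The pair $(Y',Y)$ has the law of $(X_i,X_{i+1})$. By reversibility, $(Z,U)$ therefore has the law of $(R[X_0],S[X_n])$. Since $I(Z;Y)\le\cI(R)$, inequality \eqref{eq:opt} gives
\[
I(Z;U)-2\theta\,I(Z;Y)\ge\psi_n-p/N .
\]
On the other hand, \eqref{eq:psi} with $W=(V,Z)$ gives
\[
I(V,Z;U)-2\theta\,I(V,Z;Y)\le\psi_{n-1-i}\le\psi_{n-w}.
\]
All these terms are finite. Subtracting, we find
\[
I(V;U\,|\,Z)\le2\theta\,I(V;Y\,|\,Z)+2p/N .
\]
Finally, $I(V;Y|Z)\le I(V;Y,Y',Z)=I(V;Y,Y')$, and \eqref{eq:tri} completes the proof.
\end{proof}

\begin{prop}\label{prop:core}
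Under Assumption \ref{as:path}, all observations $R$ and $S$ satisfy
\[
I\big(R[X_0];S[X_{k+j}]\big)\le2\epsilon_0\,\cI(R)+\theta^2\,\Psi_\theta(S)+\beta .
\]
\end{prop}

\begin{proof}
Fix $p>\Psi_\theta(S)$. Let $N=\theta^{-(\ell+2)}$ and $w_l=N^{\ell-l}$, so that $w_0=k$ and $w_\ell=1$. Put $S_0=S$. For $l=0,\dots,\ell-1$ in turn, apply Lemma \ref{lem:step} to $S_l$, with $p\theta^{-l}$ in place of $p$ and with $w=w_{l+1}$. Call the resulting integer $n_l$ and the resulting observation $S_{l+1}$. The induction can continue because the proof of the lemma gives
\[
\Psi_\theta(S_{l+1})\le\cI(S_{l+1})\le\Psi_\theta(S_l)/\theta<p\theta^{-(l+1)} .
\]

Next define $i_\ell=0$ and, working backwards, $i_l=n_l-1-i_{l+1}$. Since $w_{l+1}\le n_l\le w_l$, induction shows that $0\le i_l<w_l$ for every $l$.

Let $V=K^{k+j-i_0}R[L_0]$. By data processing, $I(V;L_l,L_{l+1})\le I(V;L_0)\le\cI(R)$. Lemma \ref{lem:step}, with $(Y,Y')=(L_l,L_{l+1})$ and $i=i_{l+1}$, gives
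\[
I\big(V;K^{i_l}S_l[L_l]\big)\le I\big(V;K^{i_{l+1}}S_{l+1}[L_{l+1}]\big)+2\theta\,\cI(R)+2p\theta^3 .
\]
We sum over $l$ and use $2\ell\theta=\epsilon_0\le1$ to obtain
\[
I\big(V;K^{i_0}S[L_0]\big)\le I(V;L_\ell)+\epsilon_0\,\cI(R)+\theta^2p .
\]
By \eqref{eq:rev}, the left side equals $I(R[X_0];S[X_{k+j}])$. Assumption \ref{as:path}, applied to $K^{k-i_0}R$, gives $I(V;L_\ell)\le\epsilon_0\cI(R)+\beta$. Letting $p$ decrease to $\Psi_\theta(S)$ finishes the proof.
\end{proof}

\section{Contraction of Shared Information}\label{sec:contract}

The error term $2\epsilon_0\cI(R)$ in Proposition \ref{prop:core} is proportional to all of the information in $R$. This may be far larger than the shared information that we want to contract. We therefore extract the shared part into a small observation before applying the proposition.

\subsection{Repeated Samples and Copies}

A \emph{block} is a finite collection of the samples $U_i=S[X]$. The second part of the next lemma is the pinning argument of \cite{Mon,RT}.

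\begin{lemma}\label{lem:rep}
Write $\sigma=\sigma_S$.
\begin{enumerate}
\item If $A,B,B'$ are disjoint blocks of sizes $a\ge1$ and $b,b'\ge0$, then
\[
I(A;B\,|\,B')\le a\big(\sigma(a+b+b'-1)-\sigma(b')\big).
\]
\item If $V$ is conditionally independent of the samples given $X$, and $a$ divides $a'$, then
\[
\frac1aI(V;U_{[a]})\le\sigma(a'-1)+\frac1{a'}I(V;U_{[a']}).
\]
\item For integers $a,n\ge1$, we have $\Psi_{1/n}(S^{\otimes a})\le a\,\sigma(na)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the chain rule and exchangeability, $I(A;B|B')=\sum_{i=0}^{a-1}(\sigma(b+b'+i)-\sigma(b'+i))$. This gives (1).

For (2), divide $U_{[a']}$ into $a'/a$ blocks of size $a$. By the chain rule, one of these blocks $A$ and the union $B$ of its predecessors satisfy $I(V;A|B)\le(a/a')I(V;U_{[a']})$. Now use $I(V;A)\le I(A;B)+I(V;A|B)$ and part (1).

Part (3) follows from (2) with $a'=na$, since $I(V;U_{[a']})\le I(V;X)$.
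\end{proof}

The following inequality is a form of the copy argument of \cite{ZY,MMRV}.

\begin{lemma}\label{lem:copy}
If $Z$ is conditionally independent of $(V,A)$ given $B=(B_1,B_2)$, then
\[
I(V;A)\le I(V;Z)+I(V;A\,|\,B)+I(A;B_1\,|\,B_2)+I(A;B_2\,|\,B_1)+I(B_1;B_2\,|\,Z).
\]
\end{lemma}

\begin{proof}
The chain rule gives
\begin{align*}
I(V;A)&\le I(V;Z)+I(A;B\,|\,Z)+I(V;A\,|\,B,Z),\\
I(A;B\,|\,Z)&=I(A;B_1\,|\,Z)+I(A;B_2\,|\,B_1,Z)\\
&\le I(B_1;B_2\,|\,Z)+I(A;B_1\,|\,B_2,Z)+I(A;B_2\,|\,B_1,Z).
\end{align*}
By the conditional independence, $I(V;A|B,Z)=I(V;A|B)$ and
\[
I(A;B_1\,|\,B_2,Z)\le I(A;B_1,Z\,|\,B_2)=I(A;B_1\,|\,B_2).
\]
The same holds with $B_1$ and $B_2$ exchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:contract}}

We use the constants
\begin{equation}\label{eq:consts}
q=128,\quad\Gamma=2^{768},\quad\Lambda=q3^q\Gamma,\quad r=(q\Lambda)^2,\quad\epsilon_0=\frac1{5q\Lambda r}.
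\end{equation}
They satisfy $(q3^q)^\nu\le2$ and $\Gamma^{-\nu}=\frac18$. Note also that $2^\nu\le1.1$.

Put $S'=K^{k+j}S$, $\sigma=\sigma_S$, $\sigma'=\sigma_{S'}$ and $\cN_*=\max\{\cN(S),\cN(S')\}<\infty$. Let $U_1,U_2,\dots$ be samples $S[X_{k+j}]$, and let $U'_1,U'_2,\dots$ be samples $S'[X_0]$.

\smallskip\noindent\emph{Step 1: the information between the two families.}
Let $\chi(a)=I(U_{[a]};U'_{[a]})/a$, which is at most $\cI(S)$. Applying Lemma \ref{lem:rep}(2) to each family in turn gives
\[
\chi(a)\le\sigma(2a)+\frac1{2a}I(U'_{[a]};U_{[2a]})\le\sigma(2a)+\tfrac12\sigma'(2a)+\tfrac12\chi(2a).
\]
So the finite number $\chi_*=\sup_aa^{-\nu}\chi(a)$ satisfies $\chi_*\le2^\nu(\frac32\cN_*+\frac12\chi_*)$. It follows that
\begin{equation}\label{eq:chi}
\chi(a)\le4\,\cN_*\,a^\nu\qquad\text{for all }a\ge1.
\end{equation}

\smallskip\noindent\emph{Step 2: passing to a block.}
Fix $M\in\{1,2,4,\dots\}$ and put
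\[
u=\cN_*M^\nu,\qquad m=\max\{1,M/\Gamma\},\qquad V=U'_{[M]} .
\]
Then $m$ divides $M$, $M\le\Gamma m$, and $\sigma(m-1)\le u/8$. Given $X_0$, the variable $U_1$ has law $S'(X_0,\cdot)$ and is independent of $V$. Hence, by Lemma \ref{lem:rep}(2),
\begin{equation}\label{eq:block}
\sigma'(M)=I(V;U_1)\le\frac u8+\frac1mI(V;A)
\end{equation}
for any block $A$ of $m$ of the $U_i$. We bound $I(V;A)$ by Lemma \ref{lem:copy}.

\smallskip\noindent\emph{Step 3: the choice of $B_1$ and $B_2$.}
Since $\sigma(q3^qM)\le2u$, there is $b\in\{3^iqM:0\le i<q\}$ with
\begin{equation}\label{eq:flat}
\sigma(3b)-\sigma(b)\le2u/q .
\end{equation}
This $b$ is a multiple of $M$, and it satisfies $b\ge qM$, $3b\le\Lambda m$ and $\cN_*(3b)^\nu\le2u$. By Lemma \ref{lem:rep}(2) for the family $U'$, together with \eqref{eq:chi},
\[
I(V;U_{[3b]})\le M\big(\sigma'(3b)+\chi(3b)\big)\le10Mu .
\]
The set $\{2b,2b+m,\dots,3b-m\}$ has $b/m$ elements. By the chain rule it contains an $s$ for which $B=U_{[s]}$ and $A=(U_{s+1},\dots,U_{s+m})$ satisfy
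\begin{equation}\label{eq:e1}
I(V;A\,|\,B)\le\frac mb\cdot10Mu\le\frac{10mu}q .
\end{equation}
Let $B_1$ be the first $b$ samples of $B$ and let $B_2$ be the rest. Both have size at least $b$, and $s+m\le3b$. Lemma \ref{lem:rep}(1) and \eqref{eq:flat} now give
\begin{equation}\label{eq:e2}
I(A;B_1\,|\,B_2)+I(A;B_2\,|\,B_1)\le\frac{4mu}q .
\end{equation}

\smallskip\noindent\emph{Step 4: the copy.}
Since $\sigma(3rb)\le2r^\nu u$, there is $c\in\{0,3b,\dots,3(r-1)b\}$ with
\[
\sigma(c+3b)-\sigma(c)\le2r^{\nu-1}u\le2u/\sqrt r .
\]
Let $B_3$ be a block of $c$ further samples $U_i$. Given $B$, draw $Z$ from the conditional law of $B_3$ given $B$, using fresh randomness. Then $(B,Z)$ has the law of $(B,B_3)$, and given $B$ the variable $Z$ is independent of all the others. By Lemma \ref{lem:rep}(1),
\begin{equation}\label{eq:e3}
I(B_1;B_2\,|\,Z)=I(B_1;B_2\,|\,B_3)\le\frac{2bu}{\sqrt r}\le\frac{mu}q .
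\end{equation}
The passage from $X_{k+j}$ through $B$ to $Z$ is an observation $R$. By data processing and Lemma \ref{lem:rep}(1),
\[
\cI(R)\le I(B;Z)=I(B;B_3)\le3b\,\sigma(3rb)\le2\Lambda r\,mu .
\]
This bound does not involve $\cI(S)$, which is the reason for using $Z$ instead of $B_3$.

\smallskip\noindent\emph{Step 5: use of the path.}
By reversibility, $(Z,V)$ has the law of $(R[X_0],(S')^{\otimes M}[X_{k+j}])$. Since $1/\theta$ is an integer, Lemma \ref{lem:rep}(3) gives
\[
\Psi_\theta\big((S')^{\otimes M}\big)\le M\sigma'(M/\theta)\le\Gamma mu/\theta .
\]
As $\theta\le\epsilon_0$, Proposition \ref{prop:core} yields
\begin{equation}\label{eq:e4}
I(V;Z)\le(4\Lambda r+\Gamma)\,\epsilon_0\,mu+\beta\le\frac{mu}q+\beta .
\end{equation}

Inserting \eqref{eq:e1}--\eqref{eq:e4} into Lemma \ref{lem:copy}, we get $I(V;A)\le16mu/q+\beta=mu/8+\beta$. By \eqref{eq:block},
\[
\sigma'(M)\le\tfrac14\cN_*M^\nu+\beta
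\]
whenever $M$ is a power of two. Rounding a general $M$ up to a power of two gives
\[
\cN(S')\le\frac{2^\nu}4\,\cN_*+\beta\le\tfrac13\big(\cN(S)+\cN(S')\big)+\beta .
\]
Rearranging proves the theorem. \qed

\section{Derivation of Theorems \ref{thm:info}--\ref{thm:metric} from Theorem \ref{thm:contract}}\label{sec:derive}

\subsection{Bounds on Lifts}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Let $\ell=\htau\lceil\log_2(1/\epsilon_0)\rceil$ and $L_i=f(\widehat X_i)$. Any two of the measures $\widehat K^{\htau}(x,\cdot)$ are within $\frac12$ in total variation. Repeated use of \eqref{eq:dob} gives, for every observation $R$,
\[
I(R[L_0];L_\ell)\le I(R[L_0];\widehat X_\ell)\le\epsilon_0\,I(R[L_0];\widehat X_0)=\epsilon_0\,\cI(R).
\]
So Assumption \ref{as:path} holds with $j=\beta=0$. By \eqref{eq:k}, the integer $h=4k$ is at most $(2\htau)^{C\htau^2}$.

We may assume that $I(X_0;X_1)<\infty$, so that $K$ is itself an observation. Then \eqref{eq:iter} with $S=K$ reads $I(X_0;X_{2nk+2})\le2^{-n}I(X_0;X_1)$. The result follows because $I(X_0;X_t)$ is nonincreasing in $t$ and $nh\ge2nk+2$.
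\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Assume $\htau<\infty$, and call $x$ \emph{heavy} if $\pi(\{x\})>\frac12$. We claim that $\alpha_x\le1-1/(4\htau)$ for almost every $x$ that is not heavy. Otherwise the opposite strict inequality holds on some set $B$ with $0<\pi(B)\le\frac12$. The path $L_i=f(\widehat X_i)$ then satisfies
\[
\P[L_0\in B,\ L_{\htau}\notin B]\le\htau\,Q(B\times B^c)<\pi(B)/4 .
\]
But by the definition of $\htau$, this probability is at least $\pi(B)(\pi(B^c)-\frac14)\ge\pi(B)/4$. This proves the claim.

Let $s=16\htau$. Conditioning on the first use of $J$ shows that
\[
K^s(x,\cdot)=\alpha_x^s\delta_x+(1-\alpha_x^s)J_s(x,\cdot)\quad\text{with}\quad J_s(x,\cdot)\le\pi/\pi_* .
\]
Define $S(x,\cdot)$ by replacing $\delta_x$ with $\pi$ in this formula, unless $x$ is heavy, in which case let $S(x,\cdot)=K^s(x,\cdot)$. In both cases $S(x,\cdot)\le2\pi/\pi_*$, so $\cI(S)\le\log(2/\pi_*)$. By the claim, $\|S(x,\cdot)-K^s(x,\cdot)\|_{TV}\le e^{-4}<\frac1{32}$ for almost every $x$.

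Take $k$ as in the previous proof. The law of $(X_{-s},X_{2nk+s})$ is within $\frac1{16}$ of the law of $(S[X_0],S[X_{2nk}])$. The product of the marginals of the second pair is within $\frac1{16}$ of $\pi\otimes\pi$. By \eqref{eq:iter} and Pinsker's inequality,
\[
\big\|\mathcal L(X_{-s},X_{2nk+s})-\pi\otimes\pi\big\|_{TV}\le\tfrac18+\sqrt{2^{-n-1}\log(2/\pi_*)} .
\]
This is less than $\frac14$ for some $n\le C\log\log(16/\pi_*)$. For that $n$ we have $\overline\tau\le2nk+2s$.
\end{proof}

\subsection{The Metric Description}

From now on $\Omega$ is finite.

\begin{lemma}\label{lem:complete}
Let $\mu$ be a measure on $\Omega^{\ell+1}$ whose marginal $\mu_{i,i+1}$ on each consecutive pair is at most $Q$. Then there is a $K$-path whose law is at least $\mu$.
\end{lemma}

\begin{proof}
The measures $Q-\mu_{i,i+1}$ are nonnegative. The second marginal of each is $\pi-\mu_{i+1}$, which is the first marginal of the next. They can therefore be glued, as in an inhomogeneous Markov chain, into a measure on $\Omega^{\ell+1}$. Add this measure to $\mu$.
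\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
Copies of the chain started at $x$ and $y$ can be coupled to agree at time $\tau$ with probability at least $\frac12$. Hence $\frac12d(x,y)\le\E_xd(x,X_\tau)+\E_yd(y,X_\tau)$ for every pseudometric $d$. Averaging over $x,y$ shows that $\tmet(\kappa)\le\tau$.

For the upper bounds, let $t=\tmet(\kappa)$, $P=K^t$ and $Q_P(x,y)=\pi(x)P(x,y)$. Put
\[
H=\log(16/\pi_*),\qquad\eta=\epsilon_0/4,\qquad P'=(1-\eta)\,\mathrm{Id}+\eta P .
\]
Since $K$ is lazy, $P$ has nonnegative eigenvalues. The pseudometrics $|\mathbf 1_A(x)-\mathbf 1_A(y)|$ show that $P$ has conductance $\Phi\ge\kappa/2$. By Cheeger's inequality \cite{LP}, its spectral gap is at least $\Phi^2/2\ge\kappa^2/8$. The gap of $P'$ is therefore at least $\eta\kappa^2/8$.

\smallskip\noindent\emph{Step 1: a flow.}
We use the duality between metrics and multicommodity flows \cite{LR}, which are also the basis of the lifts constructed in \cite{CLP}. There is a random self-avoiding path $\gamma$ whose endpoints have law $\pi\otimes\pi$, and which crosses each unordered pair $\{x,y\}$, $x\neq y$, with probability at most $2Q_P(x,y)/\kappa$. If not, the separating hyperplane theorem gives weights $w\ge0$ on such pairs whose shortest-path pseudometric $d_w$ satisfies
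\[
\E\,d_w(X,X')>\kappa^{-1}\sum_{x\ne y}Q_P(x,y)w(\{x,y\})\ge\kappa^{-1}\E\,d_w(X_0,X_t).
\]
This contradicts the choice of $t$. Reversing $\gamma$ with probability $\frac12$, we may assume that each ordered pair is crossed with probability at most $Q_P(x,y)/\kappa$. In particular, the length of $\gamma$ has mean at most $1/\kappa$.

\smallskip\noindent\emph{Step 2: a $P'$-path.}
Let $\ell'=\lceil1/(\kappa\eta)\rceil$ and $\ell=2\ell'$. Let $\xi$ be uniform on $\{0,\dots,\ell'-1\}$ and independent of $\gamma$. If $\gamma$ has length at most $\ell'$, form a sequence of $\ell$ steps by waiting at the start of $\gamma$ until time $\xi$, following $\gamma$, and then waiting at its end. Let $\mu$ be $1-\eta$ times the resulting subprobability law. By Markov's inequality its mass is at least $1-2\eta$.

At step $i$, the sequence moves from $x$ to $y\ne x$ with probability at most $Q_P(x,y)/(\kappa\ell')\le\eta Q_P(x,y)$. It holds at $x$ with probability at most $\pi(x)\P[\xi>i]+\pi(x)\P[\xi\le i]=\pi(x)$. So Lemma \ref{lem:complete} applies to $P'$. We obtain a $P'$-path $L_0,\dots,L_\ell$ and an event $E$ such that
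\begin{equation}\label{eq:E}
\P[E^c]\le2\eta,\qquad\P[E,\ L_0=x,\ L_\ell=y]\le\pi(x)\pi(y)\quad\text{for all }x,y.
\end{equation}

\smallskip\noindent\emph{Step 3: Assumption \ref{as:path} for $P'$.}
Suppose first that $K$ is transitive. By \eqref{eq:E}, the law of $(L_0,L_\ell)$ is within $2\eta$ of $\pi\otimes\pi$. Average the law of the path over the symmetries of $K$. The result is still a $P'$-path, and now the law of $L_\ell$ given $L_0=x$ is within $2\eta$ of $\pi$ for every $x$. Since $4\eta=\epsilon_0$, inequality \eqref{eq:dob} gives Assumption \ref{as:path} with $j=\beta=0$.

In general, let $R$ be an observation and put $g(x)=D(R(x,\cdot)\|\pi R)$. Then $\pi(g)=\cI(R)$. Also $0\le g\le H$, because $R(x,\cdot)\le\pi R/\pi(x)$. For $j=\lceil8(\eta\kappa^2)^{-1}\log H\rceil$, the spectral gap gives
\[
\|(P')^jg-\pi(g)\|_{L^1(\pi)}\le1 .
\]
Let $V=(P')^jR[L_0]$. Revealing whether $E$ occurs, we have
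\[
I(V;L_\ell)\le\log2+\P[E]\,I(V;L_\ell\,|\,E)+\P[E^c]\,I(V;L_0\,|\,E^c).
\]
By \eqref{eq:E}, the law of $(V,L_\ell)$ given $E$ is at most $1/\P[E]$ times a product law. The second term is thus at most $\P[E]\log(1/\P[E])\le1$. By convexity of relative entropy, the third term is at most
\[
\E\big[\mathbf 1_{E^c}\,(P')^jg(L_0)\big]\le2\eta\,\cI(R)+1 .
\]
So Assumption \ref{as:path} holds with this $j$ and $\beta=3$.

\smallskip\noindent\emph{Step 4: conclusion.}
Apply \eqref{eq:iter} to $P'$, with $S$ the identity observation and $n=\lceil\log_2H\rceil$. Since $\cI(S)\le H$, the stationary $P'$-chain has mutual information at most $10$ between times $0$ and $T=2n(k+j)$. Here $k$ depends only on $\kappa$. Thus $T\le C_\kappa\log H$ in the transitive case, and $T\le C_\kappa(\log H)^2$ in general.

Let $\{Y_i\}$ be the stationary $P$-chain, and let $\zeta$ be an independent binomial variable with parameters $T$ and $\eta$. We have just shown that $I(Y_0;Y_\zeta)\le10$. Hence
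\[
I(Y_0;Y_T)\le I(Y_0;Y_\zeta\,|\,\zeta)\le10+\log(T+1)\le11T .
\]
Let $\varphi(x,y)=P^T(x,y)/\pi(y)$. Since $z\log z\ge-1$, the positive part of $\log\varphi(Y_0,Y_T)$ has mean at most $12T$. So $\varphi(Y_0,Y_T)>e^{96T}$ with probability at most $\frac18$. Splitting $\varphi$ at this level, and applying the spectral gap of $P$ to the bounded part, gives
\[
\sum_x\pi(x)\|P^{T+s}(x,\cdot)-\pi\|_{TV}\le\tfrac18+e^{96T-\kappa^2s/8}.
\]
This is less than $\frac14$ for some $s\le CT/\kappa^2$. Therefore $\overline\tau\le t(T+s)$, which proves both upper bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Both chains are lazy, irreducible, reversible and transitive. By Theorem \ref{thm:metric}, it suffices to show that $\tmet(1/(4m))=1$.

For (1), join $X$ to $X'$ by a uniformly chosen shortest path. By edge-transitivity, all edges are used with the same probability. Hence $\E\,d(X,X')$ is at most $m$ times the average of $d$ over the edges, and this average is $2\,\E\,d(X_0,X_1)$.

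For (2), fix a factorization of each element of $G$, and write $X^{-1}X'=h_1\cdots h_m$ with $h_i\in H_i$. Split $h_i$ as $r_i\cdot(r_i^{-1}h_i)$, with $r_i$ independent and uniform in $H_i$. Both factors are uniform in $H_i$, and the sequence of factors is independent of $X$. The triangle inequality along these $2m$ steps gives $\E\,d(X,X')\le4m\,\E\,d(X_0,X_1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AST} S. Apers, A. Sarlette and F. Ticozzi. Characterizing limits and opportunities in speeding up Markov chain mixing. \emph{Stochastic Process. Appl.} 136 (2021), 145--191.

\bibitem{CLP} F. Chen, L. Lov\'asz and I. Pak. Lifting Markov chains to speed up mixing. \emph{Proc. 31st STOC} (1999), 275--281.

\bibitem{CIR} J. E. Cohen, Y. Iwasa, Gh. Rautu, M. B. Ruskai, E. Seneta and Gh. Zbaganu. Relative entropy under mappings by stochastic matrices. \emph{Linear Algebra Appl.} 179 (1993), 211--235.

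\bibitem{DLM} P. Del Moral, M. Ledoux and L. Miclo. On contraction properties of Markov kernels. \emph{Probab. Theory Related Fields} 126 (2003), 395--420.

\bibitem{DHN} P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10 (2000), 726--752.

\bibitem{EL} A. Eberle and F. L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.

\bibitem{GRW} M. Gao, G. O. Roberts and A. Q. Wang. Limitations of nonreversible lifts for subgeometric diffusions. arXiv:2611.18548.

\bibitem{LR} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46 (1999), 787--832.

\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. Second edition, AMS, 2017.

\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. \emph{Commun. Inf. Syst.} 2 (2002), 147--166.

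\bibitem{MN} M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES} 119 (2014), 1--95.

\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19 (2008), 385--403.

\bibitem{PW} Y. Polyanskiy and Y. Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. 23rd SODA} (2012), 373--387.

\bibitem{RS} K. Ramanan and A. Smith. Bounds on lifting continuous-state Markov chains to speed up mixing. arXiv:1606.03161.

\bibitem{Tao} T. Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.} 1 (2006), 8--28.

\bibitem{TPB} N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. \emph{Proc. 37th Allerton Conference} (1999), 368--377.

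\bibitem{WW} H. S. Witsenhausen and A. D. Wyner. A conditional entropy bound for a pair of discrete random variables. \emph{IEEE Trans. Inform. Theory} 21 (1975), 493--501.

\bibitem{ZY} Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory} 44 (1998), 1440--1452.

\end{thebibliography}

\appendix

\section{Mixing Bounds for the Examples}\label{app}

We first turn a path into a lift, following the idea of \cite{CLP}. Let $P$ be reversible, and let $\mu$ be the law of a $P$-path of length $\ell$. Suppose that the law of $L_\ell$ given $L_0=x$ is at least $\frac12\pi$ for every $x$. Consider the chain whose states are pairs $(\gamma,i)$, with $\gamma$ a path and $0\le i<\ell$. It holds with probability $\frac12$, and otherwise increases $i$ by one. On reaching $i=\ell$, it resets $i$ to $0$ and draws a new path from $\mu$ conditioned to start at $\gamma_\ell$.

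The product of $\mu$ with the uniform law is stationary, and $f(\gamma,i)=\gamma_i$ makes this chain a lift of $K=\frac12(\mathrm{Id}+P)$. After $n+1$ resets, the law of the current path is within $2^{-n}$ of $\mu$. The counter is a lazy rotation of $\mathbb Z_\ell$, independent of the sequence of paths. Hence $\htau$ is bounded in terms of $\ell$ alone.

\smallskip\noindent\emph{Example \ref{ex:torus}.}
Let $v$ be uniform on $[-\frac18,\frac18]^d$, and put $L_i=L_0+iv$ for $0\le i\le4$. Since $4v$ is uniform on $\mathbb T^d$, the construction above gives $\htau\le C$. Theorem \ref{thm:lift} then gives $\overline\tau=O(\log d)$.

For the lower bound, start at $0$. Let $F(x)=\sum_i\omega(x_i)$, where $\omega$ is the cosine of period one, and let $\lambda=\E\,\omega(v_1)\in(0,1)$. Given the number of jumps by time $t$, the variable $F(X_t)$ has mean at least $d\lambda^t$ and variance at most $d$. Under the uniform law, $F$ has mean $0$ and variance $d/2$. By Chebyshev's inequality, the chain is not mixed while $\lambda^t\ge8/\sqrt d$. By translation invariance, the same holds from every starting point.

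\smallskip\noindent\emph{Example \ref{ex:worst}.}
A gain of the same order, $\log(1/\pi_*)/\log\log(1/\pi_*)$, appears in an example of \cite{CLP}. We give a direct construction. On $\{0,\dots,n\}$, let $P$ be the random walk with symmetric edge weights
\[
w(0,0)=1,\qquad w(x,x-1)=n^{-x}\ \ (x\ge1),\qquad w(x,0)=n^{-x-1}\ \ (x\ge2).
\]
The total weight $W=\sum_{x,y}w(x,y)$ is at most $\frac43$. So $\pi(0)\ge\frac34$, and $n^{-x}\le W\pi(x)\le2n^{-x}$ for $x\ge1$.

Write $x^-=\max\{x-1,0\}$, and consider the sequence $(X,X^-,0,(X')^-,X')$ with $X,X'$ independent of law $\pi$. Each consecutive pair has law at most $2w/W$. Lemma \ref{lem:complete}, applied to half the law of this sequence, gives a $P$-path of the kind required above. So $K=\frac12(\mathrm{Id}+P)$ has a lift with $\htau\le C$.

Started at $n$, the chain can reach $0$ within $n/4$ steps only by a direct jump from some $x\ge2$. Such a jump has probability at most $1/n$ per step. Thus $K^t(n,0)\le\frac14$ for $t\le n/4$, and $\tau>n/4$.

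\smallskip\noindent\emph{Example \ref{ex:graph}.}
Permuting the symbols separately in each coordinate acts transitively on vertices and on edges. Any two vertices have a common neighbour. Corollary \ref{cor} therefore gives $\tau=O(\log d)$.

After $i$ moves from the origin, the number of zero coordinates is binomial with parameters $d$ and $\frac13+\frac23(-\frac12)^i$. For $i\le t$, its mean differs from $d/3$ by at least $\frac23d\,2^{-t}$, and its variance is at most $d$. Chebyshev's inequality gives $\tau\ge\frac12\log_2d-C$.

\end{document}
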